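\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Worst possible sub-directions for groups of coefficients:\\
the minimax rate and the price of polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a group $J$ of coefficients in the sparse linear model with a given design matrix. Under approximate sparsity and a compatibility condition, we determine the minimax rate for each design, group and norm, up to a factor $\log(2|J|)$. The rate is governed by families of sub-directions with bounded $\ell_1$-norm. We then ask how closely computable estimators can approach it in Euclidean norm. The de-sparsified Lasso, even with the best correction matrix, loses a factor $|J|^{1/2}$ in the worst case. De-sparsifying a second time, in the directions of the remaining bias, brings the loss down to $|J|^{1/4}$ for every compatible design. Under the planted clique conjecture, no polynomial-time estimator has a smaller exponent. This is so already for nearly orthogonal designs, where single coefficients and the whole vector are both easy to estimate. The last three results hold, up to logarithmic factors, under exact as well as approximate sparsity.
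\end{abstract}

\section{Introduction}

We consider the linear model $Y=X\beta^0+\epsilon$ with fixed $n\times p$ design $X$ and sparse $\beta^0$. The parameter of interest is a group $\beta_J^0$, $J\subset\{1,\ldots,p\}$. Van de Geer \cite{vdG14} showed that the Lasso estimates it at rate $\sqrt{|J|\log p/n}$ when the worst possible sub-directions have bounded $\ell_1$-norm, and that de-sparsifying gives the rate $\sqrt{|J|/n}$. Both statements require a remainder term to be small. This leaves two questions. What is the best rate for a given design and a given group? And does de-sparsifying, or any other feasible method, attain it?

We answer the first question for approximately sparse $\beta^0$. Up to a factor $\log(2|J|)$, the minimax rate is the largest separation that $2^d$ sub-directions can have on $J$, when their $\ell_1$-norms are bounded and their Kullback--Leibler information is of order $d$. The classical principle of a single worst sub-direction corresponds to $d=1$.

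For the second question, we compare an estimator with the minimax rate \emph{of the design at hand} and take the worst ratio over designs. In Euclidean norm, and up to logarithmic factors, this ratio is
\begin{center}
\begin{tabular}{ll}
$|J|^{1/2}$ & for the de-sparsified Lasso with the best correction matrix,\\
$|J|^{1/4}$ & for the best polynomial-time estimator.
\end{tabular}
\end{center}
The exponent $1/4$ is attained by a new estimator, the twice de-sparsified Lasso. Its optimality rests on the planted clique conjecture. All other results are unconditional.

The hard designs are nearly orthogonal, and their groups can be estimated at rate $\sqrt{|J|/n}$ up to logarithms. On such designs, convex programs estimate each single coefficient and also the whole vector at nearly the minimax rate. Thus a polynomial gap between statistics and computation arises merely from asking for part of the parameter.

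\subsection{Related work}

De-sparsifying was developed in \cite{ZZ14,vdGBRD14,JM14}, with group versions in \cite{vdG14,MZ16}. Its optimality theory mostly concerns one-dimensional targets. See \cite{CG17} for minimax rates and \cite{vdG19} for efficiency under random design, and \cite{XH25} for arbitrary linear functionals under orthogonal design. A particular vector-valued functional in a sequence model is studied in \cite{CD17}.

Over a convex parameter set, the minimax risk of a linear functional is given by a hardest one-dimensional subproblem \cite{Don94}. This is applied to fixed-design regression in \cite{AKK20}. For vector-valued targets, linear estimators are nearly optimal over ellitopes \cite{JN18}, but not over $\ell_1$-balls \cite{DLM90}. Entropy determines the minimax rate when the loss is the information distance of the model \cite{YB99,Ney23}, and \cite{Zha13} treats prediction loss over $\ell_q$-balls for each design. In our problem the loss and the information distance are unrelated, and Theorem \ref{rate.theorem} needs a different argument. The second stage of our estimator is a polyhedral estimate in the spirit of \cite{JN20}. The new ingredients are the choice of its directions and the resulting bound for every design.

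The computational lower bound of \cite{ZWJ14} for sparse regression concerns prediction with ill-conditioned designs. Computational barriers for testing one linear functional under random design are studied in \cite{XH26}. We are not aware of an earlier gap for a known, nearly orthogonal design. Reductions from planted clique to statistical problems go back to \cite{BR13}, and the way we turn edges into observations is taken from \cite{MW15,BBH18}. To treat exact sparsity we use moment matching as in \cite{LNS99}, together with the idea from \cite{CJ10} that sparse contamination can imitate a shift.

\subsection{Organization of the paper}

Section \ref{model.section} describes the model. Section \ref{rate.section} gives the minimax rate. Section \ref{desparse.section} introduces matrices of worst possible sub-directions and studies de-sparsifying once and twice. Section \ref{time.section} gives the lower bound for polynomial-time estimators. The proofs are collected in Section \ref{proofs.section}. The main results are followed by short asymptotic readings.

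\section{The model}\label{model.section}

Let $\epsilon\sim{\cal N}(0,I_n)$. We absorb the sample size by putting $A:=X/\sqrt n$ and $\theta:=\sqrt n\beta^0$, so that
$$Y=A\theta+\epsilon .$$
Errors for $\beta^0$ are obtained by dividing those for $\theta$ by $\sqrt n$. The columns satisfy $\|A_k\|_2\le2$. We fix $p\ge2$, an integer $1\le s\le p$ and a group $J$ of size $D:=|J|\ge1$. A vector in $\R^J$ is identified with a $p$-vector that vanishes outside $J$. The letter $C$ denotes universal constants.

With $\lambda:=8\sqrt{\log(100p)}$, the exactly and approximately sparse classes are
$${\cal B}_0:=\{\theta:\ \|\theta\|_0\le s\},\qquad
{\cal B}_1:=\Big\{\theta:\ \sum_{k}\min(|\theta_k|/\lambda,1)\le s\Big\}.$$
The second is the capped-$\ell_1$ class used in \cite{ZZ14}. It contains ${\cal B}_0$ and the ball ${\cal K}:=\{h:\ \|h\|_1\le s\lambda\}$. The minimax radii for the given design are
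$$r_i(J):=\inf\Big\{r:\ \sup_{\theta\in{\cal B}_i}\PP_\theta(\|T-\theta_J\|_2>r)\le\tfrac1{10}\ \text{ for some estimator } T\Big\},\quad i=0,1 .$$
Estimators may be randomized. Clearly $r_0(J)\le r_1(J)$.

The \emph{compatibility condition} (see \cite{BvdG11}) holds with constant $\phi\in(0,1]$ if
$$\phi^2\|v_S\|_1^2\le s\|Av\|_2^2\quad\text{whenever } |S|\le s \text{ and } \|v_{-S}\|_1\le4\|v_S\|_1 .$$
We then write $\kappa:=20/\phi^2$, and we treat $s$ and $\phi$ as known. The Lasso $\hat\theta$ minimizes $\|Y-Ab\|_2^2+2\lambda\|b\|_1$ over $b\in\R^p$. The following bound is standard.

\begin{lemma}\label{lasso.lemma}
Assume the compatibility condition and let $\theta\in{\cal B}_1$. Then $\|\hat\theta-\theta\|_1\le\kappa s\lambda$ with probability at least $0.99$. This remains true if the noise variance is $2$.
\end{lemma}

Our negative results use designs with a much stronger property. For $\delta\le1/12$, call $A$ \emph{$\delta$-orthogonal} if
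$$\big|\,\|Av\|_2-\|v\|_2\big|\le\delta\big(\|v\|_2+\|v\|_1/\sqrt s\big)\quad\text{for all } v\in\R^p .$$
Such a design changes the length of $s$-sparse vectors by at most a fraction $2\delta$. It is compatible with $\phi=1/2$, because $\|Av\|_2\ge(1-6\delta)\|v_S\|_1/\sqrt s$ for the vectors in the compatibility condition.

\section{The minimax rate for a group}\label{rate.section}

In this section $\|\cdot\|$ is any norm on $\R^J$, and $r_1(J)$ is defined with that norm. For an integer $d\ge1$, consider the sub-directions
$${\cal H}_d:=\{h\in\R^p:\ \|h\|_1\le s\lambda,\ \|Ah\|_2^2\le d\},$$
and let
$$e(d):=\max_{h^1,\ldots,h^{2^d}\in{\cal H}_d}\ \min_{i\ne i'}\|h_J^i-h_J^{i'}\|,\qquad
\rho_J:=\max_{1\le d\le D}e(d).$$
A family attaining $\rho_J$ is a worst possible family of sub-directions for $J$.

\begin{theorem}\label{rate.theorem}
For every design, group and norm, $r_1(J)\ge\rho_J/8$. Under the compatibility condition,
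$$r_1(J)\le C\kappa\,\rho_J\log(2D).$$
\end{theorem}

\begin{remark}\rm
For $D=1$ the quantity $\rho_J$ is, up to a constant, the modulus of continuity of \cite{Don94}. The main step of the proof uses only that ${\cal K}$ is compact, convex and symmetric. The estimator in the upper bound comes from the minimax theorem. Section \ref{time.section} shows that an efficient algorithm should not be expected.
\end{remark}

{\bf Asymptotic scenario I.} Let $1/\phi={\cal O}(1)$. For groups of bounded size, the minimax rate for $\beta_J^0$ is of exact order $\rho_J/\sqrt n$. For growing groups it is within a factor $\log|J|$ of this order, whatever $p$ is. In particular, the Euclidean rate $\sqrt{|J|/n}$ is attainable up to powers of $\log|J|$ if and only if $\rho_J\le\sqrt{|J|}$ up to such powers.

\section{De-sparsifying a group}\label{desparse.section}

From now on the loss is Euclidean.

\subsection{Matrices of worst possible sub-directions}

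For a matrix, let $\|\cdot\|_F$ be the Frobenius norm, and let $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ be the sum and the maximum of the Euclidean norms of the rows. Let $W$ be a $p\times d$ matrix with orthonormal columns supported on $J$. Each $n\times d$ matrix $U$ defines a de-sparsified estimator $W^T\hat\theta+U^T(Y-A\hat\theta)$ of $W^T\theta$. Its error is
\begin{equation}\label{error.equation}
U^T\epsilon+(W-A^TU)^T(\hat\theta-\theta).
\end{equation}
We choose $U$ by the convex program
\begin{equation}\label{primal.equation}
\omega(W):=\min_U\Big\{\|U\|_F+\frac{s\lambda}{\sqrt d}\,\|W-A^TU\|_{2,\infty}\Big\}.
\end{equation}
The bias is deliberately discounted by $\sqrt d$. With this discount, the value of the program is a lower bound for \emph{all} estimators.

\begin{lemma}\label{omega.lemma}
For every design,
\begin{equation}\label{dual.equation}
\omega(W)=\max\Big\{\tr(W^TH)/\sqrt d:\ H\in\R^{p\times d},\ \|AH\|_F^2\le d,\ \|H\|_{2,1}\le s\lambda\Big\}.
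\end{equation}
Moreover $\omega(W)\le60\,r_1(J)$. If $D\le s/2$, then also $\omega(W)\le600\lambda^3r_0(J)$.
\end{lemma}

The columns of a maximizer $H$ are worst possible sub-directions, chosen jointly under one $\ell_1$-budget.

\subsection{De-sparsifying once}

Let $I_J$ be the $p\times D$ matrix whose columns are the unit vectors in $J$, and let
$$\hat b(U):=\hat\theta_J+U^T(Y-A\hat\theta).$$
The Lasso itself ($U=0$) and the de-sparsified estimators of \cite{ZZ14,vdGBRD14,JM14,vdG14} have this form.

\begin{theorem}\label{once.theorem}
{\bf Part I.} Assume the compatibility condition, and let $U$ solve (\ref{primal.equation}) with $W=I_J$. For each $\theta\in{\cal B}_1$, with probability at least $0.98$,
$$\|\hat b(U)-\theta_J\|_2\le\kappa\sqrt D\,\omega(I_J)\le60\kappa\sqrt D\,r_1(J).$$
{\bf Part II.} Fix $\delta\in(0,1/12]$. For all large $D$ there are a $\delta$-orthogonal design with $s=2D^2$, $n=p=D+D^4$, and a group of size $D$, such that
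$$r_1(J)\le\sqrt D\log^3D ,$$
while for every non-random $U$, and every Lasso tuning parameter of at least $2\sqrt{\log p}$,
$$\sup_{\theta\in{\cal B}_0}\PP_\theta\big(\|\hat b(U)-\theta_J\|_2>\delta D/8\big)>\tfrac1{10}.$$
\end{theorem}

\subsection{De-sparsifying twice}

Take $U$ as in Part I and write $\hat b:=\hat b(U)$. Let $\psi_1,\ldots,\psi_p\in\R^J$ be the rows of $I_J-A^TU$. By (\ref{error.equation}), the bias of $\hat b$ is a combination of these known vectors, with coefficients bounded in $\ell_1$-norm. We therefore de-sparsify again along each of them.

For each $k$ with $\psi_k\ne0$, put $w_k:=\psi_k/\|\psi_k\|_2$. Let $u_k\in\R^n$ solve (\ref{primal.equation}) with $W=w_k$, and set
$$\hat t_k:=w_k^T\hat\theta+u_k^T(Y-A\hat\theta).$$
The \emph{twice de-sparsified Lasso} $\tilde b$ is the Euclidean projection of $\hat b$ on
$${\cal P}:=\big\{b\in\R^J:\ |w_k^Tb-\hat t_k|\le(\kappa+\lambda)\,\omega(w_k)\ \text{ for all } k\big\}.$$
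If ${\cal P}$ is empty, we put $\tilde b:=\hat b$. The computation consists of one Lasso, at most $p+1$ second-order cone programs and one projection. It takes polynomial time, since solving these programs to polynomially many digits affects only the constants below.

\begin{theorem}\label{twice.theorem}
Assume the compatibility condition and let $\theta\in{\cal B}_1$. Let $\bar\omega$ be the maximum of $\omega(I_J)$ and the $\omega(w_k)$. The set
$${\cal T}:=\big\{\|\hat\theta-\theta\|_1\le\kappa s\lambda,\ \ \|U^T\epsilon\|_2\le10\|U\|_F,\ \ |u_k^T\epsilon|\le\lambda\|u_k\|_2\ \ \forall\,k\big\}$$
has probability at least $0.97$. On ${\cal T}$,
\begin{equation}\label{twice.equation}
\|\tilde b-\theta_J\|_2\le\Big(10+\sqrt{2\kappa(\kappa+\lambda)}\,D^{1/4}\Big)\bar\omega
\le C\kappa\,(D\log p)^{1/4}\,r_1(J).
\end{equation}
If $D\le s/2$, then on ${\cal T}$ also $\|\tilde b-\theta_J\|_2\le C\kappa D^{1/4}(\log p)^{7/4}\,r_0(J)$.
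\end{theorem}

The middle expression in (\ref{twice.equation}) can be computed from the design. It is thus the radius of an honest confidence ball for $\theta_J$.

{\bf Asymptotic scenario II.} Let $1/\phi={\cal O}(1)$ and ignore logarithmic factors. Suppose that some estimator attains the rate $\sqrt{|J|/n}$ for $\beta_J^0$ over the approximately sparse class. Then de-sparsifying once guarantees the rate $|J|/\sqrt n$, and in general no more. De-sparsifying twice guarantees $|J|^{3/4}/\sqrt n$.

\section{The limit of polynomial-time estimators}\label{time.section}

A \emph{polynomial-time estimator} is a randomized algorithm with input $(A,Y,J,s)$ whose running time is polynomial in $n$ and $p$. In particular, it reads polynomially many digits of each real number.

In the planted clique model on $2D$ vertices, all edges within a uniformly chosen set of $k$ vertices are present. The other edges are present independently with probability $1/2$. We use the usual hardness assumption (see \cite{BR13,BBH18}) in its search form.

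{\bf Planted clique conjecture.} Let $0<\gamma<1/2$ and $k=\lceil D^{1/2-\gamma}\rceil$. No randomized polynomial-time algorithm finds a clique of size $k$ with probability at least $1/2$ for all large $D$.

\begin{theorem}\label{hard.theorem}
Assume the planted clique conjecture. Let $T$ be a polynomial-time estimator and let $\varepsilon>0$. For infinitely many $D$ there are a $D^{-1/2}$-orthogonal design with $s=D^3$, $n=p\le D^6$, and a group of size $D$, such that
$$r_1(J)\le\sqrt D\log^3D\qquad\text{and}\qquad
\sup_{\theta\in{\cal B}_0}\PP_\theta\big(\|T-\theta_J\|_2>D^{3/4-\varepsilon}\big)>\tfrac1{10}.$$
\end{theorem}

In these designs there is one direction in $\R^J$ in which the bias is large and can be removed at little cost in variance. That direction is the indicator of a planted clique. To make it dominate in Euclidean norm, we build the design from products of pairs of columns of the adjacency matrix.

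\begin{remark}\rm
The design is part of the input. The theorem does not apply to estimators that may spend unlimited time on the design before seeing $Y$.
\end{remark}

{\bf Asymptotic scenario III.} Consider all designs with $\phi=1/2$ and all groups with $|J|\le s/2$, and fix $i\in\{0,1\}$. Call an exponent $\alpha$ feasible if some polynomial-time estimator has error at most $|J|^{\alpha}(\log p)^{{\cal O}(1)}\,r_i(J)$, up to a constant, with probability $9/10$ uniformly on ${\cal B}_i$. By Theorem \ref{twice.theorem}, $1/4$ is feasible. By Theorem \ref{hard.theorem}, under the planted clique conjecture it is the smallest feasible exponent.

\section{Proofs}\label{proofs.section}

We use the bound $\PP(|{\cal N}(0,1)|>t)\le e^{-t^2/2}$ throughout. A Gaussian vector $Z$, centered or not, satisfies $\EE\|Z\|_2^4\le3(\EE\|Z\|_2^2)^2$. If $Z$ is not identically zero, the Paley--Zygmund inequality therefore gives
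\begin{equation}\label{PZ.equation}
\PP\big(\|Z\|_2^2>\EE\|Z\|_2^2/4\big)\ge3/16 .
\end{equation}

\subsection{Proof for Section \ref{model.section}: The model}

{\bf Proof of Lemma \ref{lasso.lemma}.}
Each $A_k^T\epsilon$ has variance at most $8$, so $\|A^T\epsilon\|_\infty\le\lambda/2$ with probability at least $0.99$. Let $v:=\hat\theta-\theta$ and $S:=\{k:|\theta_k|\ge\lambda\}$. Then $|S|\le s$ and $\|\theta_{-S}\|_1\le s\lambda$. The KKT conditions give $\|Av\|_2^2\le\epsilon^TAv+\lambda\|\theta\|_1-\lambda\|\hat\theta\|_1$, and hence
$$\|Av\|_2^2+\tfrac12\lambda\|v_{-S}\|_1\le\tfrac32\lambda\|v_S\|_1+2s\lambda^2 .$$
If $\|v_S\|_1\le4s\lambda$, this yields $\|v\|_1\le20s\lambda$. Otherwise the right side is at most $2\lambda\|v_S\|_1$. Then $\|v_{-S}\|_1\le4\|v_S\|_1$, and compatibility gives $\|v_S\|_1\le2s\lambda/\phi^2$. So $\|v\|_1\le10s\lambda/\phi^2$. \hfill$\square$

\subsection{Proof for Section \ref{rate.section}: The minimax rate for a group}

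{\bf Proof of Theorem \ref{rate.theorem}.}
\emph{Lower bound.} Let $h^1,\ldots,h^{2^d}$ attain $e(d)$, and let $r<e(d)/8$. For any $T$, the events ${\cal E}_i:=\{\|T-h_J^i/4\|\le r\}$ are disjoint. So one of them has $\PP_0({\cal E}_i)\le2^{-d}$. By the Cauchy--Schwarz inequality,
$$\PP_{h^i/4}({\cal E}_i)\le e^{\|Ah^i\|_2^2/32}\,\PP_0({\cal E}_i)^{1/2}\le(e^{1/16}/2)^{d/2}<9/10 .$$
Since $h^i/4\in{\c\al B}_1$, the lower bound follows.

\emph{Upper bound, step 1: reduction to ${\cal K}$.} We shall find an estimator $T_*$ with
\begin{equation}\label{ball.equation}
\sup_{h\in{\cal K}}\EE\|T_*(Ah+\epsilon)-h_J\|\le C\rho_J\log(2D).
\end{equation}
To see that this suffices, draw $\zeta\sim{\cal N}(0,I_n)$. The vectors $Y+\zeta$ and $Y-\zeta$ are independent, each with noise variance $2$. Compute $\hat\theta$ from the first. With probability at least $0.99$, $h:=(\theta-\hat\theta)/\kappa$ lies in ${\cal K}$. Given $\hat\theta$, the vector $(Y-\zeta-A\hat\theta)/\kappa$ is $Ah$ plus white noise of variance less than one. Add independent noise to raise the variance to one, apply $T_*$, and return $\hat\theta_J+\kappa T_*$. Markov's inequality gives the theorem.

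\emph{Step 2: the posterior error.} The set ${\cal K}$ is compact, the model is continuous in total variation, and the loss is continuous. By the minimax theorem it is enough to bound the Bayes risk of each prior on ${\cal K}$.

Draw $h$ from the prior, observe $Y=Ah+\epsilon$, and draw $h'$ from the posterior. Put $V:=(h-h')/2\in{\cal K}$. The Bayes risk is at most $2\EE\|V_J\|$. The pairs $(h,Y)$ and $(h',Y)$ have the same law, so $\epsilon':=Y-Ah'$ is standard Gaussian. Since $AV=(\epsilon'-\epsilon)/2$, the Cauchy--Schwarz inequality gives $\EE\exp(u^TAV)\le\exp(\|u\|_2^2/2)$ for all $u$.

For an event ${\cal E}$, take $u=A\,\EE(V|{\cal E})$. Jensen's inequality gives $\PP({\cal E})e^{\|u\|_2^2}\le e^{\|u\|_2^2/2}$, that is, $\|u\|_2^2\le2\log(1/\PP({\cal E}))$. For a discrete random variable $\iota$ with Shannon entropy ${\rm Ent}(\iota)$, it follows that
\begin{equation}\label{entropy.equation}
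\EE\|A\,\EE(V|\iota)\|_2^2\le2\,{\rm Ent}(\iota).
\end{equation}

\emph{Step 3: coverings.} The set $E_d:=\{h_J:h\in{\cal H}_d\}$ can be covered by at most $2^d$ balls of radius
$$a(d):=\begin{cases}2\rho_J,& d\le D,\\ 16\rho_J\sqrt{d/D}\;2^{-d/D},& d>D.\end{cases}$$
For $d\le D$, take a maximal $2\rho_J$-separated subset as centers. For $d>D$ we have $E_d\subset\sqrt{d/D}\,E_D$, so $2^D$ balls of radius $2\rho_J\sqrt{d/D}$ suffice. This settles $d\le3D$. For $d>3D$, cover each of these balls by at most $(1+2/t)^D$ balls whose radius is smaller by the factor $t=8\cdot2^{-d/D}$, and note that $(1+2/t)^D\le2^{d-D}$. We record that
$$\sum_{j\ge0}a(2^j)\le C\rho_J\log(2D).$$

\emph{Step 4: successive averaging.} Say that $V'$ has level $j$ if it is a conditional expectation of $V$ and $\EE\|AV'\|_2^2\le2(2^j+3)$. Such a $V'$ takes values in ${\cal K}$. Since $V$ is bounded, it has level $j$ for some large $j$.

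Let $V'$ have level $j+1$ and put $d:=2^j$, so that $\EE\|AV'\|_2^2\le10d$. Let $t$ be the smallest positive integer with $\|AV'\|_2\le t\sqrt d$. Then $\EE t\le1+\sqrt{10}<5$ and $V'/t\in{\cal H}_d$. Let $\iota$ record $t$ and the first ball of the covering of $E_d$ that contains $V'_J/t$. A positive integer variable with mean at most $5$ has entropy at most $\log(5e)<3$. Thus ${\rm Ent}(\iota)\le d+3$.

As $\iota$ is a function of $V'$, we have $V'':=\EE(V'|\iota)=\EE(V|\iota)$. By (\ref{entropy.equation}), $V''$ has level $j$. Balls are convex, so $V'_J/t$ and $V''_J/t$ lie in the same ball. Hence
$$\EE\|V'_J-V''_J\|\le10\,a(2^j).$$
We repeat this until we reach a vector $V'$ of level $0$. For that vector, symmetry of ${\cal H}_1$ gives $\|V'_J\|\le(1+\|AV'\|_2)\,e(1)/2$, so $\EE\|V'_J\|\le2\rho_J$. Altogether,
$$\EE\|V_J\|\le2\rho_J+10\sum_{j\ge0}a(2^j)\le C\rho_J\log(2D).$$
This proves (\ref{ball.equation}). \hfill$\square$

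\subsection{Proofs for Section \ref{desparse.section}: De-sparsifying a group}

We first show that exactly sparse vectors can imitate a box of dense vectors.

\begin{lemma}\label{box.lemma}
Let $D\le s/2$ and $r>r_0(J)$. Let $c_1,\ldots,c_p\ge0$ satisfy $\sum_kc_k\le s/(200\lambda)$. There is an estimator $T'$ such that $\PP_h(\|T'-h_J\|_2>r)\le0.115$ whenever $|h_k|\le c_k$ for all $k$.
\end{lemma}

{\bf Proof.} Put $q:=\lceil2\log s\rceil$ and $b:=\sqrt q/(2e)$. Bernstein's inequality says that $|f'(0)|\le(q/b)\max_{[-b,b]}|f|$ for polynomials $f$ of degree at most $q$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[-b,b]$ with $\int f\,d\nu=f'(0)$ for these polynomials, and with total variation $\|\nu\|\le2e\sqrt q\le\lambda$.

Fix $h$ in the box. For $t\in[0,1]$, let $\vartheta^t$ vanish on $J$ and have independent compound Poisson coordinates outside $J$, with intensity measures $c_k|\nu|+th_k\nu$. These measures are non-negative and have mass $c_k\|\nu\|$. So $\EE\|\vartheta^t\|_0\le s/200$, and $h_J+\vartheta^1\in{\cal B}_0$ with probability at least $0.99$. The law of $\vartheta^0$ does not depend on $h$.

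For a measurable $f:\R^n\to[0,1]$, let $F(\theta):=\EE f(A\theta+\epsilon)$. Put $\theta^t:=h_J+\vartheta^t+(1-t)h_{-J}$. Differentiating the convolution series of the compound Poisson law gives
$$\frac{d}{dt}\EE F(\theta^t)=\sum_{k\notin J}h_k\,\EE\Big[\int F(\theta^t+x{\bf e}_k)\,\nu(dx)-\partial_kF(\theta^t)\Big],$$
where ${\bf e}_k$ is the $k$-th unit vector. At a fixed point $\theta$, the bracket equals $\EE[f(A\theta+\epsilon)R_k]$, with
$$R_k:=\int\exp\big(xA_k^T\epsilon-x^2\|A_k\|_2^2/2\big)\,\nu(dx)-A_k^T\epsilon .$$
Using the moments of $\nu$, the identity $4b^2=q/e^2$ and $l!\ge(l/e)^l$, we find
$$\EE R_k^2=\sum_{l>q}\frac{\|A_k\|_2^{2l}}{l!}\Big(\int x^l\,d\nu\Big)^2
\le\lambda^2\sum_{l>q}\frac{(4b^2)^l}{l!}\le\lambda^2e^{-q}\le\frac{\lambda^2}{s^2}.$$
Hence $|\EE F(\theta^1)-\EE F(\theta^0)|\le1/200$.

Let $T$ have error at most $r$ with probability $9/10$ on ${\cal B}_0$. Define $T'(Y):=T(Y+A\vartheta^0)$, with an independent $\vartheta^0$. Take $f(y):=\PP(\|T(y)-h_J\|_2>r)$. The failure probability of $T'$ at $h$ is $\EE F(\theta^0)$. Since $\theta^1_J=h_J$, we have $\EE F(\theta^1)\le0.1+0.01$. The claim follows. \hfill$\square$

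{\bf Proof of Lemma \ref{omega.lemma}.}
The objective in (\ref{primal.equation}) is the maximum, over $\|H\|_{2,1}\le s\lambda$, of
$$\|U\|_F+\big(\tr(W^TH)-\tr(U^TAH)\big)/\sqrt d .$$
The set of $H$ is compact and convex, so the minimum and maximum may be interchanged. The infimum over $U$ is $\tr(W^TH)/\sqrt d$ if $\|AH\|_F\le\sqrt d$, and $-\infty$ otherwise. This proves (\ref{dual.equation}).

Let $H$ be a maximizer and let $0<\tau\le1$. Consider the prior $\theta=\tau H\zeta$ with $\zeta\sim{\cal N}(0,I_d)$. Put $G:=I_d+\tau^2H^TA^TAH$ and $B:=W^TH$, so that $\tr G\le2d$. The posterior of $W^T\theta$ is Gaussian with covariance $\tau^2BG^{-1}B^T$. By the Cauchy--Schwarz inequality,
$$\tr(BG^{-1}B^T)\ge(\tr B)^2/\tr G\ge\omega(W)^2/2 .$$
Anderson's lemma and (\ref{PZ.equation}) show that, under this prior, every estimator $T$ satisfies
\begin{equation}\label{bayes.equation}
\PP\big(\|T-\theta_J\|_2>\tau\,\omega(W)/\sqrt8\big)\ge3/16 .
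\end{equation}
We have $\EE\|\theta\|_1\le\tau s\lambda$. For $\tau=1/20$, the prior therefore gives ${\cal B}_1$ mass at least $0.95$. As $3/16>0.1+0.05$, we get $r_1(J)\ge\omega(W)/60$.

For exact sparsity, take $\tau=1/(200\lambda^3)$, and let $c_k$ be $\tau\lambda$ times the norm of row $k$ of $H$. Then $\sum_kc_k\le s/(200\lambda)$. The prior gives the box $\{|\theta_k|\le c_k\ \forall k\}$ mass at least $1-pe^{-\lambda^2/2}\ge0.99$. As $3/16>0.115+0.01$, Lemma \ref{box.lemma} and (\ref{bayes.equation}) give $r_0(J)\ge\omega(W)/(600\lambda^3)$. \hfill$\square$

The examples in Theorems \ref{once.theorem} and \ref{hard.theorem} have a common form. Let $M\in\{-1,1\}^{D\times N}$, let $m$ be a positive integer and let $\eta>0$. Write $\theta=(\theta_J,v)$, where $v$ consists of $N$ blocks of length $m^2$. Let $\mu(v)\in\R^N$ be the vector of block sums. We define a design with $n=p=D+Nm^2$ by
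\begin{equation}\label{design.equation}
A\theta:=\big(\theta_J+\eta M\mu(v),\ v\big),
\end{equation}
and split $Y=(Y_J,Y_{-J})$ in the same way. Note that $\|A\theta-\theta\|_2=\eta\|M\mu(v)\|_2$.

\begin{lemma}\label{oracle.lemma}
For the design (\ref{design.equation}) and any ${\cal I}\subset\{1,\ldots,N\}$,
$$r_1(J)\le10\sqrt D+\eta\max_\Delta\|M\Delta\|_2 ,$$
where the maximum is over the $\Delta\in\R^N$ with
$$\|\Delta\|_1\le4s\lambda,\qquad\|\Delta\|_2^2\le8sm\lambda^2,\qquad
\Big|\sum_{i\in{\cal I}}\Delta_i\Big|\le2m\lambda\sqrt{|{\cal I}|}.$$
\end{lemma}

{\bf Proof.} Let $a$ range over the coordinate vectors, the indicators of the blocks, and the indicator of the union of the blocks in ${\cal I}$. If possible, choose $\tilde v$ such that
$$\sum_k\min(|\tilde v_k|/\lambda,1)\le s\qquad\text{and}\qquad|a^T(\tilde v-Y_{-J})|\le\lambda\|a\|_2\ \text{ for all these } a .$$
Otherwise put $\tilde v:=0$. With probability at least $1-3pe^{-\lambda^2/2}\ge0.99$, the true $v$ satisfies the constraints. In that case $|\tilde v_k-v_k|\le2\lambda$, so
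$$|\tilde v_k-v_k|\le2\min(|\tilde v_k|,\lambda)+2\min(|v_k|,\lambda).$$
Hence $\Delta:=\mu(\tilde v-v)$ has $\|\Delta\|_1\le4s\lambda$. The block constraints give $\|\Delta\|_\infty\le2m\lambda$, and thus the bound on $\|\Delta\|_2$. The last constraint gives the third bound. The estimator $Y_J-\eta M\mu(\tilde v)$ has error $\epsilon_J-\eta M\Delta$, and $\|\epsilon_J\|_2\le10\sqrt D$ with probability at least $0.99$. \hfill$\square$

\begin{lemma}\label{signs.lemma}
Let $M\in\{-1,1\}^{d\times N}$ have i.i.d.\ rows with second moment matrix $I_N$. With probability at least $1-N^{-\log^3N}$,
$$\|Mx\|_2\le\sqrt{2d}\,\|x\|_2+C\log^2N\,\|x\|_1\quad\text{for all } x\in\R^N .$$
\end{lemma}

{\bf Proof.} We use the restricted isometry theorem for bounded orthonormal systems \cite{RV08}, in the form of \cite[Theorem 12.31]{FR13}. It provides a universal $C_0$ such that, if $d\ge C_0t\log^4N$, then with the stated probability $\|Mx\|_2^2\le2d\|x\|_2^2$ for all $t$-sparse $x$.

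Take $t:=\lfloor d/(C_0\log^4N)\rfloor$. If $t=0$, the claim follows from $\|Mx\|_2\le\sqrt d\|x\|_1$. Otherwise split $x$ into pieces of $t$ coordinates, in order of decreasing magnitude. The Euclidean norms of the pieces sum to at most $\|x\|_2+\|x\|_1/\sqrt t$. Apply the theorem to each piece. \hfill$\square$

{\bf Proof of Theorem \ref{once.theorem}.}
{\bf Part I.} By Lemma \ref{lasso.lemma} and Markov's inequality, with probability at least $0.98$ the norm of (\ref{error.equation}) is at most
$$10\|U\|_F+\kappa s\lambda\|I_J-A^TU\|_{2,\infty}\le\kappa\sqrt D\,\omega(I_J).$$
Now apply Lemma \ref{omega.lemma}.

{\bf Part II.} In (\ref{design.equation}) take $N=D^2$, $m=D$ and $\eta=\delta D^{-3/2}/2$. Fix a sign matrix $M$ that satisfies the conclusion of Lemma \ref{signs.lemma}. Since $\|\mu(v)\|_2\le D\|v\|_2$ and $\|\mu(v)\|_1\le\|v\|_1$,
$$\|A\theta-\theta\|_2\le\delta\|v\|_2+C\delta D^{-3/2}\log^2D\,\|v\|_1 .$$
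So $A$ is $\delta$-orthogonal for large $D$. In Lemma \ref{oracle.lemma} we have $\|\Delta\|_1\le8\lambda D^2$ and $\|\Delta\|_2\le4\lambda D^{3/2}$. Therefore $r_1(J)\le C\lambda\sqrt D\log^2D$, which is at most $\sqrt D\log^3D$ for large $D$.

Let $v^i$ be the indicator of block $i$, and let $\theta^i:=(-\eta M\mu(v^i),v^i)\in{\cal B}_0$. Then
$$\|\theta_J^i\|_2=\delta D/2,\qquad A\theta^i=A^TA\theta^i=(0,v^i).$$
The columns of $A$ have norm $1+o(1)$. So under $\theta^i$, with probability tending to one, $\|A^TY\|_\infty\le2\sqrt{\log p}$. On this event the Lasso, which is unique because $A$ is invertible, equals zero. The error of $\hat b(U)$ is then the Gaussian vector
$$Z^i:=U^T\epsilon+U^TA\theta^i-\theta_J^i .$$
If $\|U^TA\theta^i\|_2\le\delta D/4$ for some $i$, then $\|\EE Z^i\|_2\ge\delta D/4$. Otherwise, as the $D^2$ vectors $A\theta^i/D$ are orthonormal, $\|U\|_F^2\ge\delta^2D^2/16$. In both cases $\EE\|Z^i\|_2^2\ge\delta^2D^2/16$ for some $i$. By (\ref{PZ.equation}), the error at this $\theta^i$ exceeds $\delta D/8$ with probability at least $3/16-o(1)$. \hfill$\square$

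{\bf Proof of Theorem \ref{twice.theorem}.}
Each of the three conditions in ${\cal T}$ fails with probability at most $0.01$. On ${\cal T}$, formula (\ref{error.equation}) gives
$$|\hat t_k-w_k^T\theta|\le\lambda\|u_k\|_2+\kappa s\lambda\|w_k-A^Tu_k\|_\infty\le(\kappa+\lambda)\,\omega(w_k).$$
Thus $\theta_J\in{\cal P}$. As $\tilde b\in{\cal P}$ too, the error $z:=\tilde b-\theta_J$ satisfies $|w_k^Tz|\le2(\kappa+\lambda)\bar\omega$ for all $k$.

The choice of $U$ ensures that $\|U\|_F\le\bar\omega$ and $s\lambda\max_k\|\psi_k\|_2\le\sqrt D\,\bar\omega$. Since $\tilde b$ is the projection of $\hat b$ on a convex set containing $\theta_J$,
\begin{align*}
\|z\|_2^2\le z^T(\hat b-\theta_J)
&=z^TU^T\epsilon+\sum_k(\hat\theta_k-\theta_k)\,\psi_k^Tz\\
&\le10\,\bar\omega\|z\|_2+2\kappa(\kappa+\lambda)\sqrt D\,\bar\omega^2 .
\end{align*}
Solving for $\|z\|_2$ gives the first inequality of (\ref{twice.equation}). The other bounds follow by applying Lemma \ref{omega.lemma} to $I_J$ and to each $w_k$. \hfill$\square$

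\subsection{Proof for Section \ref{time.section}: The limit of polynomial-time estimators}

{\bf Proof of Theorem \ref{hard.theorem}.}
We may assume $\varepsilon\le1/4$. Suppose the claim is false. Then, for all large $D$ and all designs as in the theorem with $r_1(J)\le\sqrt D\log^3D$,
\begin{equation}\label{suppose.equation}
\inf_{\theta\in{\cal B}_0}\PP_\theta\big(\|T-\theta_J\|_2\le D^{3/4-\varepsilon}\big)\ge9/10 .
\end{equation}
We use $T$ to find a planted clique $K$ of size $k=\lceil D^{1/2-\gamma}\rceil$, where $\gamma:=\varepsilon/4$. Below, ``with high probability'' means with probability $1-o(1)$ as $D\to\infty$.

\emph{Step 1: the design.} Split the vertices into two fixed sets $J$ and $J'$ of size $D$. Put $K_1:=K\cap J$ and $K_2:=K\cap J'$. With high probability both have at least $k/3$ elements. We condition on such a $K$.

For $j\in J$ and $a\in J'$, let $E_{ja}=1$ if the two vertices are adjacent, and $E_{ja}=-1$ otherwise. Index the columns of $M$ by the $N=\binom D2$ pairs in $J'$, and set
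$$M_{j,\{a,b\}}:=E_{ja}E_{jb},\qquad m:=D^2,\qquad\eta:=\frac1{m\sqrt D},\qquad s:=mD .$$
The design (\ref{design.equation}) has $p\le D^6$. It is $D^{-1/2}$-orthogonal for every graph, because
$$\|A\theta-\theta\|_2\le\eta\sqrt D\,\|v\|_1=D^{-1/2}\|v\|_1/\sqrt s .$$

\emph{Step 2: its minimax radius.} Let ${\cal I}$ be the set of pairs contained in $K_2$. The vectors $\Delta$ in Lemma \ref{oracle.lemma} satisfy
$$\|\Delta\|_1\le4\lambda mD,\qquad\|\Delta\|_2\le3\lambda m\sqrt D,\qquad\Big|\sum_{i\in{\cal I}}\Delta_i\Big|\le2\lambda mk .$$
Distinct products of independent uniform signs are orthonormal. So Lemma \ref{signs.lemma} applies to the rows in $J\setminus K_1$. With high probability, for all these $\Delta$,
$$\|(M\Delta)_{J\setminus K_1}\|_2\le C\lambda mD\log^2D .$$
For $j\in K_1$ we have $E_{ja}=1$ whenever $a\in K_2$. Therefore
$$(M\Delta)_j=\sum_{i\in{\cal I}}\Delta_i
+\sum_{b\in J'\setminus K_2}\Big(\sum_{a\in K_2}\Delta_{\{a,b\}}\Big)E_{jb}
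+\sum_{\{a,b\}\subset J'\setminus K_2}\Delta_{\{a,b\}}E_{ja}E_{jb}.$$
The signs and products of signs in the last two sums again form an orthonormal system. Their coefficient vector has $\ell_1$-norm at most $\|\Delta\|_1$ and $\ell_2$-norm at most $\sqrt k\|\Delta\|_2$. By a second use of Lemma \ref{signs.lemma}, with high probability, for all these $\Delta$,
$$\|(M\Delta)_{K_1}\|_2\le2\lambda mk^{3/2}+\sqrt2\,k\|\Delta\|_2+C\log^2D\,\|\Delta\|_1\le C\lambda mD\log^2D .$$
Here we used $k\le\sqrt D$. Lemma \ref{oracle.lemma} gives $r_1(J)\le C\lambda\sqrt D\log^2D\le\sqrt D\log^3D$. Thus, with high probability, (\ref{suppose.equation}) holds for our design.

\emph{Step 3: a sparse parameter that reveals the clique.} Put $\tau:=D^{-\gamma}$ and $\pi:=\tau/m$. Let $v$ vanish on the blocks outside ${\cal I}$. On the blocks in ${\cal I}$, give it independent Bernoulli$(\pi)$ entries, independent of the graph. Write $\mu:=\mu(v)$ and set $\theta_J:=-\eta M\mu$, so that $A\theta=(0,v)$.

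By the Chernoff bound, with high probability $\tau m/2\le\mu_i\le2\tau m$ for all $i\in{\cal I}$. In that case $\|\theta\|_0\le D+\tau mk^2\le s$. For $j\in K_1$ we have $\theta_j=-h$, where
$$h:=\eta\sum_{i\in{\cal I}}\mu_i\ge\frac{\tau k^2}{40\sqrt D},\qquad\text{so that}\qquad h^2k\ge\frac{D^{3/2-7\gamma}}{1600}.$$
For the other rows, orthonormality gives
$$\EE\big(\|\theta_{J\setminus K_1}\|_2^2\,\big|\,v\big)\le D\eta^2\|\mu\|_2^2\le2k^2\le2D .$$
Both $D$ and $D^{3/2-2\varepsilon}=D^{3/2-8\gamma}$ are $o(h^2k)$. Let $Y=A\theta+\epsilon$. By (\ref{suppose.equation}) and Markov's inequality, with probability at least $0.9-o(1)$,
$$\|T+h{\bf 1}_{K_1}\|_2^2\le h^2k/400 .$$
Then $\{j:T_j\le-h/2\}$ differs from $K_1$ in at most $k/100$ elements. Let ${\cal E}$ be the event that \emph{some} set of the form $\{j:T_j\le x\}$ is this close to $K_1$. We have shown that $\PP({\cal E})\ge0.9-o(1)$. Given $K$, this event depends only on $A$, $Y$ and the randomization of $T$.

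\emph{Step 4: simulating the data.} The part $Y_J$ is pure noise. After averaging over $v$, the blocks of $Y_{-J}$ are independent of each other, of $Y_J$ and of $A$. Their laws are
$$F_0:={\cal N}(0,1)^{\otimes m^2}\ \text{ outside }{\cal I},\qquad
F_1:=\big((1-\pi){\cal N}(0,1)+\pi{\cal N}(1,1)\big)^{\otimes m^2}\ \text{ in }{\cal I}.$$
We generate them from the edges inside $J'$, which have not yet been used. Given $K$ and $A$, the indicators of these edges equal $1$ in ${\cal I}$ and are independent fair bits elsewhere.

Let $\Lambda:=dF_1/dF_0$. Then
$$\log\Lambda(z)=\sum_l\log\big(1+\pi(e^{z_l-1/2}-1)\big)\le\pi\sum_l\big(e^{z_l-1/2}-1\big).$$
Under $F_1$, the right side has mean $(e-1)\tau^2$. By the Marcinkiewicz--Zygmund inequality, its central moment of any fixed even order $q$ is ${\cal O}((\pi m)^q)={\cal O}(\tau^q)$. Taking $q\ge3/\gamma$ gives
$$g:=\int(\Lambda/2-1)_+\,dF_0\le F_1(\Lambda>2)={\cal O}(D^{-3}).$$
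For a pair with edge indicator $x$, draw $Z\sim F_0$ and then a Bernoulli label with mean $\min(\Lambda(Z)/2,1)$. Repeat until the label equals $x$, and use the last $Z$ as the block. Call its law $G_x$. The label is $1$ with probability $1/2-g$, and so
$$F_0=(\tfrac12-g)G_1+(\tfrac12+g)G_0,\qquad F_1\ge(1-2g)G_1 .$$
In total variation, $G_1$ is thus within $2g$ of $F_1$, and $(G_0+G_1)/2$ is within $g$ of $F_0$. Summing over the fewer than $D^2$ blocks, the simulated pair $(A,Y)$ is within $o(1)$ of the pair in step 3.

Stopping after $D$ trials per block adds an exponentially small error. So does the use of polynomially many digits, as far as the digits read by $T$ are concerned. The simulation takes polynomial time and does not use knowledge of $K$. Under it, ${\cal E}$ still has probability at least $0.9-o(1)$.

\emph{Step 5: recovering the clique.} For each of the at most $D$ non-empty sets $S=\{j:T_j\le x\}$, collect the vertices that are adjacent to at least $3|S|/4$ elements of $S$. Output this collection if it is a clique of size $k$.

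By Hoeffding's inequality, with high probability every vertex outside $K$ has at most $0.6|K_1|$ neighbors in $K_1$. On ${\cal E}$, one of the sets $S$ differs from $K_1$ in at most $0.03|K_1|$ elements. For this $S$ and large $D$, each vertex outside $K$ is adjacent to at most $0.65|S|$ of its elements. Each vertex of $K$ is adjacent to at least $0.9|S|$ of them. The collection is therefore $K$. The algorithm succeeds with probability at least $0.9-o(1)$, contrary to the conjecture. \hfill$\square$

\end{document}
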